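# Polynomial-Time Learning of Log-Concave Classes from Single-Class Data

Claude

*Autonomous unpublished manuscript*

## Abstract

How much can be learned about a class from its own data, with no confidences and no overlap with other classes? We answer this for arbitrary log-concave class-conditional densities on $\mathbb R^d$. For every fixed $\varepsilon>0$, we learn such a density to Kullback–Leibler error $\varepsilon d$ with samples and time polynomial in $d$. The exponent is quasi-polynomial in $1/\varepsilon$, and we prove that it must be at least a power of $1/\varepsilon$. The learned model also satisfies a transport inequality. Consequently, models fitted separately to log-concave classes form an accurate multi-class classifier whenever the classes are at Wasserstein distance of order $\sqrt d$, even if their means and covariances agree. For an arbitrary convex body, the result estimates the volume radius to any fixed relative accuracy from random points, in polynomial time.

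## 1 Introduction

Weakly supervised learning asks which parts of a labeled dataset can be dispensed with. Cao et al. [1] showed that the data of one class, annotated with class-posterior probabilities, suffice to train a multi-class classifier. One of their motivations is data isolation, where each party holds the data of only one class. Their method reweights the observed class, so it needs that class to overlap all the others. Well-separated classes do not overlap in this way, and their confidences are nearly one-hot.

In that regime a party must learn the shape of its class from the points alone. We study this problem for log-concave classes, a nonparametric family that contains the uniform distribution on every convex body. Learning these in total variation needs $2^{\Omega(\sqrt d)}$ samples [6]. At the other extreme, the Gaussian with the correct mean and covariance is within a universal constant number of nats per dimension, by the slicing theorem [8]. We show that this constant can be replaced by any $\varepsilon>0$ in polynomial time. To our knowledge, even a polynomial sample bound was not known.

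We make three contributions:

- We give a polynomial-time approximation scheme for log-concave density estimation, with error measured per dimension (Theorem 2).
- We prove that the exponent of $d$ must grow polynomially in $1/\varepsilon$, even with unlimited computation (Theorem 3).
- We derive a multi-class classifier whose classes are trained in isolation (Theorem 4), and a one-class classifier and volume estimator for every convex body (Theorem 5).

The results are theoretical, and the algorithm is not intended to be practical.

## 2 Related Work

**Classification with Confidences.** Positive-confidence learning [2] and its multi-class form [1] rewrite the risk as an expectation over one class $y_s$. Their error bounds assume $p(y_s|x)\ge C_r>0$. Lee, Mehrotra and Zampetakis [3] learn from positive data given a reference distribution that dominates the marginal. We use neither kind of side information.

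**One-Class Classification and Convex Bodies.** Parallelepipeds [4] and simplices [5] are efficiently learnable from uniform samples. General convex bodies are not [6], and polynomially many samples do not determine their volume within a constant factor [7]. Gao et al. [9] give efficient algorithms for confidence sets whose volume competes with that of ellipsoids. Theorem 5 competes with the body itself.

**Log-Concave Density Estimation.** The minimax squared Hellinger error from $n$ samples is $n^{-2/(d+1)}$ for $d\ge2$, up to logarithms [10, 11]. The maximum likelihood estimator can be computed in time polynomial in $n$ and $d$ [12], but its guarantees require exponentially large $n$.

**Stochastic Localization and Denoising.** We use stochastic localization [13] and the standard relation between denoising and likelihood [14, 15]. Denoising by piecewise polynomial regression has been used to learn Gaussian mixtures [16]. The object we learn is the Brownian transport map of Mikulincer and Shenfeld [17], with time reparametrized. Our estimates for its derivative follow Guan [18] and Klartag and Lehec [19]. Obtaining polynomial approximation from a holomorphic semigroup follows [20]. Our regression step has the form of convex multi-task feature learning [21], and its role resembles outlier removal [22].

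## 3 Learning from Single-Class Data

We observe independent samples from a log-concave density $\mu$ on $\mathbb R^d$, $d\ge2$, with unknown mean and unknown covariance $\Sigma$. Running times count real arithmetic operations, eigendecompositions and Gaussian draws. The letters $C,c$ denote universal constants. We write $h$ for differential entropy, $\mathsf W_2$ for the quadratic Wasserstein distance, and $G$ for an independent standard Gaussian vector.

We use the recently proved Kannan–Lovász–Simonovits (KLS) inequality [23, 24]: every log-concave $\mu$ satisfies
$$\operatorname{Var}_\mu f\le C\|\Sigma\|_{\rm op}\,\mathbb E_\mu|\nabla f|^2. \tag{1}$$

Call $X\sim\mu$ *normalized* if $|\mathbb EX|\le1$ and $I/4\preceq\Sigma\preceq I$. For random vectors and random matrices we use the per-dimension norms
$$\|V\|=(\mathbb E|V|^2/d)^{1/2},\qquad \|A\|_q=\big(\mathbb E\operatorname{tr}(A^*A)^{q/2}/d\big)^{1/q}.$$

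### 3.1 Denoising Loss

Let $Y_t=tX+W_t$, where $W$ is an independent Brownian motion, and let $a_t=\mathbb E[X\mid Y_{[0,t]}]$. Fix a grid $s_j=j\Delta$ with $s_J=T\ge1$. A *predictor* is a sequence of functions $\hat a_j$ of $(Y_{s_0},\dots,Y_{s_j})$ with at most linear growth. Its loss at a point $x$ is
$$\mathcal L(x)=\frac d2\log\frac{2\pi e}{T}+\frac\Delta2\sum_{j=0}^{J-1}\mathbb E\big[\,|x-\hat a_j|^2\mid X=x\big]. \tag{2}$$
For $t\in[s_j,s_{j+1})$, put $w_t=\|a_t-\hat a_j\|$.

**Theorem 1.** *There is a density $\hat\mu\ge e^{-\mathcal L}$ that can be sampled by running the predictor once. For every $X$ with finite second moment,*
$$\mathbb E\mathcal L(X)=h(X+G/\sqrt T)+\frac d2\int_0^Tw_t^2\,dt. \tag{3}$$
*If $X$ is log-concave and normalized, then $h(X+G/\sqrt T)\le h(X)+CT^{-1/4}d$.*

The proof is in Appendix A. The first two statements are standard. The last allows a horizon $T$ that does not depend on $d$.

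### 3.2 Estimation Error Bound

**Theorem 2.** *Let $\varepsilon,\delta\in(0,1/2]$. There is an algorithm using*
$$d^{(1/\varepsilon)^{O(\log(1/\varepsilon))}}\operatorname{poly}(1/\delta)$$
*samples and time that, for every log-concave $\mu$, outputs a function $\mathcal L$ and a sampler for a density $\hat\mu\ge e^{-\mathcal L}$. With probability at least $1-\delta$, both of the following hold.*

*(a) $\mathbb E_\mu\mathcal L\le h(\mu)+\varepsilon d$. In particular, $\mathrm{KL}(\mu\|\hat\mu)\le\varepsilon d$.*

*(b) For every density $\nu$ with finite second moment,*
$$\mathsf W_2(\nu,\mu)^2\le C\|\Sigma\|_{\rm op}\Big(\log^4(1/\varepsilon)\,\big[\mathbb E_\nu\mathcal L-h(\nu)\big]+\varepsilon d\Big).$$

Part (a) says that the model fits its class. Part (b) says that it fits no distribution far from its class. The value $\mathcal L(x)$ can be estimated by simulating (2). Each simulation takes time $d^{\operatorname{poly}(1/\varepsilon)}$, and its variance is polynomial in $d$, $1/\varepsilon$ and the Mahalanobis distance of $x$ from the mean. The proof is in Appendices B–D.

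The exponent cannot be independent of $\varepsilon$.

**Theorem 3.** *Let $\varepsilon\le c$ and $d\ge d_0(\varepsilon)$. Any estimator that achieves $\mathrm{KL}(\mu\|\hat\mu)\le\varepsilon d$ with probability $1/2$ for every log-concave $\mu$ needs at least $d^{\,c\varepsilon^{-1/8}}$ samples.*

The proof is in Appendix E.

## 4 A Stable Method for Single-Class Learning

In this section $\mu$ is normalized and compactly supported. Appendix D removes both restrictions.

The *innovation* $B_t=Y_t-\int_0^ta_u\,du$ is a Brownian motion, and $a_T$ is a function of it. This function has a good polynomial approximation, because its input is Gaussian. However, computing $B$ requires the unknown $a_t$. We learn both together, moving forward in time. The main difficulty is to keep a high-degree polynomial from amplifying the errors in its input.

Choose the following parameters, with each constant sufficiently large in turn:
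$$T=\lceil C\varepsilon^{-4}\rceil,\quad q=8\lceil C\log(1/\varepsilon)\rceil,\quad \Lambda=2^{q/8}\ge T,\quad \Delta=\Lambda^{-4},\quad N=Jd.$$
Let $L=C_0q^4$, with the universal constant $C_0$ fixed in Appendix B. Divide $[0,T]$ into *long intervals* of length $1/\Lambda$. Let $L_j$ be the average of $\min(L,1/t)$ over the long interval containing $[s_{j-1},s_j]$. Then
$$\sum_j\Delta L_j=1+\log(LT),\qquad \sum_j\Delta L_j^2\le2L. \tag{4}$$

For a path $\omega$, let $\mathrm{inc}_t(\omega)\in\mathbb R^N$ have $j$-th block $(\omega_{t\wedge s_j}-\omega_{t\wedge s_{j-1}})/\sqrt\Delta$. Put $Z_t^*=\mathrm{inc}_t(B)$. Functions on $\mathbb R^N$ are regarded as random variables under the standard Gaussian measure $\gamma$. We also write:

- $|e|_\gamma=(\mathbb E_\gamma|e|^2)^{1/2}$;
- $D_j$ for $\Delta^{-1/2}$ times the Jacobian in block $j$;
- $\Pi$ for the orthogonal projection onto polynomials of degree at most $\Lambda$ that are affine in each block.

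### 4.1 Polynomial Approximation with Controlled Derivatives

**Lemma 1.** *There are a smooth map $F:\mathbb R^N\to\mathbb R^d$, bounded together with its derivatives, and a polynomial $F^\sharp$ of degree at most $m=2^{O(q^2)}$ such that*
$$\|a_T-F(Z_T^*)\|+\|F-\Pi F\|+\|F-F^\sharp\|\le C\Lambda^{-1/2},$$
$$\|D_jF\|_q\le L_j,\qquad \|D_jF^\sharp\|_q\le2L_j.$$

The essential point is that the last bound does not grow with $m$. We take $m\ge\Lambda$ and put $M=qm$.

### 4.2 Learning the Map by Damped Regression

We construct a substitute $\tilde B$ for the innovation and put $Z_t=\mathrm{inc}_t(\tilde B)$. The construction uses a finer grid $t_i=i\Delta'$, where $\Delta'$ divides $\Delta$.

Write the $\mathbb R^d$-valued polynomials of degree at most $M$ as $\Phi(z)c$, in coordinates with $|\Phi c|_\gamma=|c|$. Let $\chi(z)=\mathbf 1\{|z|^2\le2N\Lambda\}$. At time $t_i$, approximately minimize over $c$ and $S\succeq0$ the convex function
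$$\mathbb E\,\chi\Big[\big\langle X-\Phi c,\,(I+\Phi S\Phi^\top)^{-1}(X-\Phi c)\big\rangle+\Lambda\operatorname{tr}(\Phi S\Phi^\top)\Big]+\tau(|c|^2+\operatorname{tr}S). \tag{5}$$
Here $\chi$ and $\Phi$ are evaluated at $Z_{t_i}$. A fresh copy of $(X,Z_{t_i})$ is obtained by drawing one sample and running the earlier steps. Appendix C specifies the small numbers $\tau$ and $\Delta'$.

Set $b=\Phi c$ and $P=\chi\,(I+\Phi S\Phi^\top)^{-1}$. On $[t_i,t_{i+1}]$ define
$$d\tilde B_t=P\,(dY_t-b\,dt)+(I-P^2)^{1/2}dB_t', \tag{6}$$
where $B'$ is an independent Brownian motion. The coefficients are constant on this interval, so the step can be simulated exactly.

Optimizing $c$ makes the low moments of $\tilde B$ nearly Brownian. Optimizing $S$ damps the residual along every polynomial direction in which it is large. After the last step, set
$$\hat F=\sum_\alpha\widehat{\mathbb E}\big[X\,Z_T^\alpha\big]z^\alpha,$$
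where $z^\alpha$ ranges over the monomials in the range of $\Pi$ and $\widehat{\mathbb E}$ is a fresh empirical mean.

**Lemma 2.** *With $(NM)^{O(M^2)}\operatorname{poly}(1/\delta)$ samples and time, and with probability at least $1-\delta$,*
$$\|\hat F-F\|\le\eta:=C(LT)^6\Lambda^{-1/4}.$$

### 4.3 A Predictor That Is Stable on Every Input

The map $Y\mapsto Z$ is reliable only on the training class. To classify, we need a predictor that can also be analyzed on other classes. We therefore evaluate $\hat F$ one block at a time and clip its derivative at each block.

Let $\hat U_0=\hat F$. The state $\hat U_{j-1}$ is a polynomial in blocks $j,\dots,J$, and it is affine in block $j$. Write it as $\hat U^0+\hat U^1g$, where $g$ is that block. Thus $\hat U^1$ is a linear map from $\mathbb R^d$ to Gaussian $L^2$ of the later blocks. Let $\operatorname{clip}_j$ truncate singular values at $2L_j\sqrt\Delta$, and set
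$$\hat a_{j-1}=\mathbb E_\gamma\hat U_{j-1},\qquad \hat U_j=\hat U^0+\operatorname{clip}_j(\hat U^1)\,\frac{Y_{s_j}-Y_{s_{j-1}}-\Delta\hat a_{j-1}}{\sqrt\Delta}. \tag{7}$$
The algorithm outputs the loss (2) of this predictor.

**Lemma 3.** *Let $X$ have any law with finite second moment. Define $a_t$, $w_t$ and $B$ from that law, and let $(g_1,\dots,g_J)=\mathrm{inc}_T(B)$. Put*
$$\delta_j=\big(\mathbb E|\hat U_j-F(g_1,\dots,g_j,\cdot)|_\gamma^2/d\big)^{1/2}.$$
*Then*
$$\delta_j\le\delta_{j-1}+2L_j\int_{s_{j-1}}^{s_j}(w_t+\Lambda^{-2})\,dt.$$

## 5 Multi-Class and One-Class Classification

Suppose that each of $K$ parties holds data from one class $\mu_y$. Each runs Theorem 2 with failure probability $\delta/K$ and publishes $\mathcal L_y$.

**Theorem 4.** *Suppose that every $\mu_y$ is log-concave with covariance at most $I$, and that $\mathsf W_2(\mu_y,\mu_{y'})\ge\kappa\sqrt d$ for $y\ne y'$. With probability at least $1-\delta$, every classifier $f$ with $\mathcal L_{f(x)}(x)\le\min_y\mathcal L_y(x)+2$ satisfies*
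$$\max_y\Pr_{X\sim\mu_y}[f(X)\ne y]\le\frac{CK\log^4(1/\varepsilon)}{\kappa^2}\Big(\varepsilon+\frac1d\Big).$$

The slack of $2$ allows the losses to be estimated by simulation.

**Remark 1.** This regime is complementary to that of [1]. If $p(y_s|x)\ge C_r$, then $\mu_y\le\pi_{y_s}\mu_{y_s}/(\pi_yC_r)$, where $\pi$ denotes the class priors. Inequality (15) below then gives $\mathsf W_2(\mu_y,\mu_{y_s})^2\le C\pi_{y_s}/(\pi_yC_r)$. So with fixed priors, constant overlap keeps the classes at bounded distance. Unlike [1], Theorem 4 needs a sample of every class, although no two classes are ever seen together.

The next result uses one class only.

**Theorem 5.** *Let $\mu$ be uniform on a convex body $\mathcal C$, and let $\beta\in(0,1)$. Within the resources of Theorem 2, and with probability at least $1-\delta$, one can compute:*

- *an estimate of $\operatorname{vol}(\mathcal C)^{1/d}$ within a factor $e^{2\varepsilon}$;*
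- *a sublevel set $\mathcal S$ of $\mathcal L$ with $\mu(\mathcal S)\ge1-\beta$ and $\operatorname{vol}(\mathcal S)\le e^{(5\varepsilon d+1)/\beta}\operatorname{vol}(\mathcal C)$.*

Both proofs are in Appendix F.

## 6 Conclusion

A log-concave class can be learned from its own data, to any fixed error per dimension, in polynomial time. The learned models are stable enough to be combined into a multi-class classifier without confidences or pooled data. A gap remains in the exponent of $d$, between a power of $1/\varepsilon$ and $(1/\varepsilon)^{O(\log(1/\varepsilon))}$. The superpolynomial loss comes only from the degree in Lemma 1.

## A Proof of Theorem 1

Generate a path whose $j$-th increment is $N(\Delta\hat a_{j-1},\Delta I)$, and let $p$ be the density of its endpoint divided by $T$. Compare it with the path whose increments are $N(\Delta x,\Delta I)$. By the chain rule and data processing, the second term of (2) is at least
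$$\mathrm{KL}\big(N(x,I/T)\,\|\,p\big)=-\tfrac d2\log\tfrac{2\pi e}T-\mathbb E\log p(x+G/\sqrt T).$$
Jensen's inequality gives $\mathcal L\ge-\log\hat\mu$ for $\hat\mu=p*N(0,I/T)$.

For $t\in[s_j,s_{j+1})$ we have $\mathbb E|X-\hat a_j|^2=\mathbb E|X-a_t|^2+d\,w_t^2$. Hence (3) follows from the identity [14]
$$\tfrac12\int_0^T\mathbb E|X-a_t|^2dt=h(X+G/\sqrt T)-\tfrac d2\log\tfrac{2\pi e}T.$$

For the last claim, center $X$ and let $\sigma\le1$. Let $Y=X+\sigma G$ have density $e^{-V}$, and let $Y'$ be an independent copy. Put
$$H(y)=\sigma^2\nabla^2V(y)=I-\operatorname{Cov}(G\mid Y=y)\succeq0.$$
The conditional law of $G$ is $1$-strongly log-concave. Its Poincaré inequality bounds its third central moment tensor, contracted with a unit vector, by $2$ in Hilbert–Schmidt norm. This contraction, divided by $\sigma$, is a directional derivative of $H$. Therefore
$$\|H(y)-H(y')\|_{\rm HS}\le2|y-y'|/\sigma.$$

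Let $\bar H=\mathbb E\operatorname{tr}H(Y)/d$, $\lambda=\sigma^{3/2}$ and $g(s)=\mathbb EV((1-\lambda)Y+sY')$. Convexity and $\mathbb E\langle\nabla V(Y),Y\rangle=d$ give
$$g(\lambda)\le\mathbb EV(Y)\le g(0)+\lambda d.$$
For $s\le\lambda$, consider the map
$$y'\mapsto\nabla V((1-\lambda)Y+sy')-s\sigma^{-2}H(Y)y'.$$
Its Jacobian has Hilbert–Schmidt norm at most $2s\lambda\sigma^{-3}(|Y|+|y'|)$. Apply (1) in $Y'$ and Cauchy–Schwarz, using $\mathbb EY'=0$. This gives
$$g'(s)\ge s\sigma^{-2}d\,(\bar H/4-C\lambda/\sigma).$$
Integrating over $[0,\lambda]$ yields $\bar H\le C\lambda/\sigma+8\sigma^2/\lambda\le C\sqrt\sigma$. De Bruijn's identity says that the derivative of $h(X+\sigma G)$ in $\sigma$ is $d\bar H/\sigma$. Integrating it up to $\sigma=T^{-1/2}$ finishes the proof. ∎

## B Proof of Lemma 1

Given $Y_{[0,t]}$, the law of $X$ is proportional to $e^{\langle Y_t,x\rangle-t|x|^2/2}\mu(x)$. Let $A_t$ be its covariance, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and let $\xi$ be its third central moment tensor. We use the standard facts [13, 19]
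$$da_t=A_t\,dB_t,\qquad dA_t=\xi(\cdot,\cdot,dB_t)-A_t^2\,dt,\qquad A_t\preceq I/t.$$

**Step 1: few eigenvalues are large.** We show that
$$\mathbb E\,\#\{i:\lambda_i(t)\ge4\}\le Cd\,e^{-t^{-1/4}/4}\qquad(0<t\le1). \tag{8}$$
This is a form of Guan's estimate [18, 19]. We give a short proof from (1).

In the eigenbasis, write $\xi_{ijk}^2=\lambda_i\lambda_j\lambda_k\zeta_{ijk}^2$. Applying (1) to quadratic forms of the whitened posterior gives $\sum_{j,k}\zeta_{ijk}^2\le C$ for each $i$. Put
$$\beta=t^{-1/4},\qquad\theta=1-t^{1/8},\qquad u=\beta(\theta-1/\lambda),\qquad f_t(\lambda)=\lambda^2e^u.$$
Both $f_t$ and $\lambda^2f_t''=e^u(2\lambda^2+2\beta\lambda+\beta^2)$ increase in $\lambda$. Hence for $x\le y$,
$$xy\,\frac{f_t'(y)-f_t'(x)}{y-x}\le y^2f_t''(y).$$
The second-order Itô term of $\operatorname{tr}f_t(A_t)$ is therefore
$$\frac12\sum_{i,j,k}\xi_{ijk}^2\frac{f_t'(\lambda_i)-f_t'(\lambda_j)}{\lambda_i-\lambda_j}\le C\sum_i\lambda_i^3f_t''(\lambda_i).$$
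The term $-A_t^2$ only decreases the drift. So each eigenvalue contributes at most
$$f_t(\lambda)\Big[-\frac u{4t}-\frac{t^{-9/8}}8+C\Big(\lambda+\beta+\frac{\beta^2}\lambda\Big)\Big].$$

Now use $\lambda\le1/t$ and $\beta^2/\lambda\le\beta^2+\beta u_-$. For $t$ below a universal $t_*$, we have $\theta\ge1/2$, and the bracket is at most $u_-/(2t)-t^{-9/8}/16$. This is positive only if $u_->t^{-1/8}/8$. In that case $\lambda\le2$, and the contribution is at most $2u_-e^{-u_-}/t\le C$.

It remains to check the start. As $t\to0$, compact support gives $\Pr[\lambda_1>1+t^{1/8}]\le C_\mu e^{-c_\mu t^{-3/4}}$ and $f_t(\lambda_1)\le C_\mu e^{t^{-1/4}}$. Outside this event, $f_t\le4$ on the spectrum. Thus $\mathbb E\operatorname{tr}f_t(A_t)\le Cd$ for $t\le t_*$. Since $u\ge\beta/4$ when $\lambda\ge4$, (8) follows for these $t$. For larger $t$ it is trivial.

Together with $A_t\preceq I/t$, (8) gives $\|A_t\|_4\le C$ for all $t$.

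**Step 2: the derivative.** The equation $dY=dB+a_t\,dt$ has a drift that is smooth and Lipschitz in $Y_t$, with Jacobian $A_t$. Hence $a_T$ is a function of $B$, and its Malliavin derivative is
$$\mathcal D_t=A_T\Psi_{T,t},\qquad\partial_s\Psi_{s,t}=A_s\Psi_{s,t},\qquad\Psi_{t,t}=I.$$
Since $\|\Psi_{s,t}\|_{\rm op}\le s/t$, we have $\|\mathcal D_t\|_{\rm op}\le1/t$. For $t\le1$ we also have $\|\mathcal D_t\|_q\le\|\Psi_{1,t}\|_q$.

The equation for the $k$-th exterior power bounds the product of the $k$ largest singular values of $\Psi_{1,t}$ by $\exp\int_0^1(\lambda_1+\dots+\lambda_k)$. By weak majorization,
$$\operatorname{tr}|\Psi_{1,t}|^q\le\sum_k\exp\Big(q\int_0^1\lambda_k\Big).$$
Let $I_k(s)=\mathbf 1\{\lambda_k(s)\ge4\}$, so that $\lambda_k(s)\le4+I_k(s)/s$. Differentiating $\exp(q\int_s^1I_k(r)\,dr/r)\le s^{-q}$ in $s$ shows that
$$\exp\Big(q\int_0^1\lambda_k\Big)\le e^{4q}\Big(1+q\int_0^1I_k(s)s^{-q-1}ds\Big).$$
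Take expectations and use (8). For a universal $C_0$,
$$\|\mathcal D_t\|_q\le\min(C_0q^4,1/t),\qquad\|\mathcal D_t\|_4\le\min(C,1/t). \tag{9}$$
Also $\partial_t\mathcal D_t=-\mathcal D_tA_t$, so $\|\partial_t\mathcal D_t\|_2\le C$.

**Step 3: the map $F$.** Let $F_0(Z_T^*)$ be the conditional expectation of $a_T$ given the increments of $B$ over the long intervals. Let $\bar{\mathcal D}_t$ be the average of $\mathcal D$ over the long interval containing $t$. The Gaussian Poincaré inequality for the Brownian bridges gives
$$\|a_T-F_0(Z_T^*)\|^2\le\int_0^T\|\mathcal D_t-\bar{\mathcal D}_t\|_2^2\,dt\le CT/\Lambda^2\le C/\Lambda.$$
Each $D_jF_0$ is a conditional expectation of $\bar{\mathcal D}_t$. So (9) gives $\|D_jF_0\|_q\le L_j$. It also gives $\sum_ll\,\|F_0^{(l)}\|^2\le C$, where $F_0^{(l)}$ is the Hermite component of degree $l$.

Let $O_z$ multiply the component of degree $l$ by $z^l$. Set $F=O_\rho F_0$, where $\rho=1-1/\Lambda$. Then $F$ has the required smoothness, $\|D_jF\|_q\le L_j$, and $\|F-F_0\|^2\le C/\Lambda$.

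The components of $F$ above degree $\Lambda$ have total squared norm at most $C/\Lambda$. The Wiener kernel of degree $l\le\Lambda$ is constant on products of long intervals. The projection $\Pi$ deletes those tuples of times that have two entries in one block. Each long interval has $\Lambda^3$ blocks, so the deleted fraction is at most $l^2/\Lambda^3$. Hence $\|F-\Pi F\|^2\le C/\Lambda$.

**Step 4: the polynomial.** The operator $O_{e^{-w}}$ contracts $\|\cdot\|_2$ for $\operatorname{Re}w\ge0$. For real $w\ge0$ it is an averaging operator, so it also contracts $\|\cdot\|_{2q}$. By Stein interpolation [25] between these Schatten-valued Lebesgue spaces, $O_z$ contracts $\|\cdot\|_q$ for $z$ in
$$\Omega=\{0\}\cup\{e^{-w}:|\arg w|<\pi/(2q)\}.$$

The domain $\Omega$ is star-shaped about $0$ and contains the disc $|z|<e^{-2q}$. It also contains the disc of radius $\frac12x\min(1,u/q)$ about each real point $x=e^{-u}$, $u>0$. Therefore
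$$\int_0^\rho\frac{dx}{\operatorname{dist}(x,\partial\Omega)}\le1+2\int_{1/\Lambda}^{2q+1}\max(1,q/u)\,du\le Cq^2.$$
Let $\varphi$ map the unit disc conformally onto $\Omega$, with $\varphi(0)=0$ and $\varphi(\zeta_0)=\rho$. The Schwarz–Pick lemma gives $1-|\zeta_0|\ge e^{-Cq^2}$.

Expand $O_{\varphi(\zeta)}F_0=\sum_lb_l\zeta^l$. Because $\varphi(0)=0$, each $b_l$ is a polynomial of degree at most $l$. Cauchy's estimates and $D_jO_z=zO_zD_j$ give $\|b_l\|\le\|F_0\|\le2$ and $\|D_jb_l\|_q\le L_j$. Choose $m=2^{O(q^2)}$ so that $\sum_{l>m}|\zeta_0|^l\le1/\Lambda$. Then $F^\sharp=\operatorname{Re}\sum_{l\le m}b_l\zeta_0^l$ has the stated properties. ∎

## C Proof of Lemma 2

Put $\mathcal K=(NM)^M$. Choose $\tau=\mathcal K^{-C_1}$, and then $\Delta'$ of order $\mathcal K^{-C_2M}$, with sufficiently large constants $C_1$ and $C_2$.

**Step 1: one regression.** The objective (5) is jointly convex, because the matrix-fractional function is. Its value at zero is at most $2d$, so we may restrict it to $|c|^2+\operatorname{tr}S\le3d/\tau$. Within distance one of this set, with $S\succeq0$, the integrand has first and second derivatives bounded by $(\mathcal K/\tau)^C(1+|X|^2)$.

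Projected stochastic gradient descent therefore reaches expected excess $\tau'$ with $\operatorname{poly}(\mathcal K/(\tau\tau'))$ samples. By Markov's inequality and a union bound, we may assume that every step has excess at most $(\tau/\mathcal K)^{C'}$, for a large constant $C'$. From now on we fix the fitted coefficients, and expectations refer to a fresh run.

Write $r=X-b$ and $Z=Z_{t_i}$. For every vector polynomial $e$ of degree at most $M$,
$$|\mathbb E\langle e(Z),Pr\rangle|\le3\sqrt{d\tau}\,|e|_\gamma, \tag{10}$$
$$\mathbb E\langle e(Z),Pr\rangle^2\le\Lambda\,\mathbb E|e(Z)|^2+2\tau|e|_\gamma^2, \tag{11}$$
$$\mathbb E\langle r,Pr\rangle\le\mathbb E\langle X-e(Z),P(X-e(Z))\rangle+\tau(|e|_\gamma^2+1), \tag{12}$$
$$\mathbb E\operatorname{tr}(I-P)\le3d/\Lambda+d\Pr[\chi=0]. \tag{13}$$

To see this, write $e=\Phi c'$. For $|c'|=1$, near-optimality and the second derivative bound show that the derivatives in the directions $(\pm c',0)$ and $(0,c'c'^\top)$ are at least $-\tau$. These statements give (10) and (11). Comparing with $(c',S)$, for arbitrary $c'$, gives (12). Finally, $I-(I+A)^{-1}\preceq A$ for $A\succeq0$, and the objective is at most $3d$. This gives (13).

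**Step 2: consequences along the path.** Let $\mathcal F_t$ be generated by $Y$ and $B'$. By (6), $\tilde B$ is an $\mathcal F_t$-Brownian motion plus the drift
$$v_t=P(a_t-b)=\mathbb E[Pr\mid\mathcal F_t].$$
Let $\Xi_t$ be an independent centered Gaussian vector with covariance $I-\operatorname{Cov}(Z_t^*)$. Put $\omega=\mathcal K^{-C_1/4}$. We claim the following.

1. For scalar polynomials $Q$ of degree at most $M$, $\;|\mathbb EQ(Z_t+\Xi_t)-\mathbb E_\gamma Q|\le\omega|Q|_\gamma$.
2. For vector polynomials $e$ of degree at most $M/2$, $\;\mathbb E\langle e(Z_t+\Xi_t),v_t\rangle^2\le2\Lambda|e|_\gamma^2$.
3. $\mathbb E\operatorname{tr}(I-P)\le4d/\Lambda$.
4. $\|v_t\|\le\|a_t-\mathbb E_\Xi F^\sharp(Z_t+\Xi_t)\|+\omega$.

We first bound the discretization errors. On polynomials of degree at most $M$, differentiation, multiplication, and Gaussian shifts of covariance at most $I$ cost a factor at most $\mathcal K^C$ in mean square $|\cdot|_\gamma$ norm. The cutoff gives $|Pb|\le(\mathcal K/\tau)^C$. By the moment bounds for log-concave $X$, the variables $Pr$, $v_t$ and $Z_t$ have $L^{8M}$ norm at most $(\mathcal K/\tau)^C$. Also $Z_t-Z_{t_i}$ has $L^8$ norm at most $(\mathcal K/\tau)^C\sqrt{\Delta'}$.

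By Hölder's inequality, replacing $Z_t$ by $Z_{t_i}$ in the expressions below costs at most $(\mathcal K/\tau)^{CM}\sqrt{\Delta'}$ for polynomials of unit norm. Our choice of $C_2$ makes this less than $\tau$. We call this replacement *freezing*.

For claim 1, let $Q_t(z)=\mathbb EQ(z+\Xi_t)$. For $t$ in block $j$, the second-order terms in Itô's formula cancel, and
$$\frac{d}{dt}\mathbb EQ_t(Z_t)=\mathbb E\big[D_jQ_t(Z_t)\,v_t\big].$$
Freeze, apply (10), and integrate. The result is at most $\mathcal K^C\sqrt\tau\,|Q|_\gamma$.

For claim 2, conditional Jensen replaces $v_t$ by $Pr$. Freeze and apply (11) conditionally on $\Xi_t$. Then undo the freezing and apply claim 1 to $|e|^2$.

Claim 1 gives $\mathbb E|Z_{t_i}|^2\le2N$, so claim 3 follows from (13).

For claim 4, use (12) with $e(z)=\mathbb EF^\sharp(z+\Xi_t)$. Subtract $\mathbb E\langle X-a_t,P(X-a_t)\rangle$ from both sides, use $P^2\preceq P\preceq I$, and undo the freezing.

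**Step 3: comparison with the true innovation.** Define
$$\mathcal E(t)=\|F^\sharp(Z_t+\Xi_t)-F(Z_t^*+\Xi_t)\|.$$
Lemma 1 gives $\mathcal E(0)\le C\Lambda^{-1/2}$. We have $\mathbb E_\Xi F(Z_t^*+\Xi_t)=\mathbb E[F(Z_T^*)\mid\mathcal F_t]$ and $a_t=\mathbb E[a_T\mid\mathcal F_t]$. So claim 4 and Lemma 1 imply
$$\|v_t\|\le\mathcal E(t)+C\Lambda^{-1/2}. \tag{14}$$

The cross-variation of $\tilde B$ and $B$ is $P\,dt$. Hence, for $t$ in block $j$, Itô's formula gives
$$(\mathcal E^2)'=\frac2d\,\mathbb E\langle F^\sharp-F,\,D_jF^\sharp\,v_t\rangle+\frac2d\,\mathbb E\operatorname{tr}\big(D_jF^\sharp(I-P)D_jF^\top\big).$$
Here $F^\sharp$ and $F$ are evaluated at the same arguments as in $\mathcal E$.

By claim 1, $\|D_jF^\sharp(Z_t+\Xi_t)\|_4\le3L_j$. Hölder's inequality and claim 3 bound the second term by $12L_j^2\Lambda^{-1/2}$.

For the first term, put $\Gamma=(D_jF^\sharp)^\top D_jF^\sharp$. By the spectral theorem,
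$$\Gamma\preceq16L_j^2\big(I+(4L_j)^{-q}\,\Gamma^{q/2}\big).$$
The rows of $\Gamma^{q/4}$ are polynomials of degree at most $M/2$. By Lemma 1, their squared Gaussian norms sum to at most $d(2L_j)^q$. Applying claim 2 to each row gives
$$\|D_jF^\sharp\,v_t\|^2\le16L_j^2\big(\|v_t\|^2+2\Lambda\,2^{-q}\big).$$
Combine this with (14) and $2^q=\Lambda^8$ to obtain
$$(\mathcal E^2)'\le10L_j\big(\mathcal E^2+CL\Lambda^{-1/2}\big).$$
Grönwall's inequality and (4) give $\mathcal E(T)\le C(LT)^6\Lambda^{-1/4}$. By Lemma 1, the same bound holds for $\|a_T-F^\sharp(Z_T)\|$.

**Step 4: the coefficients.** Let $\bar F$ be the population version of $\hat F$. The monomials in its definition are orthonormal under $\gamma$. For $e$ in the range of $\Pi$ with $|e|_\gamma=1$,
$$\langle\bar F,e\rangle_\gamma=\mathbb E\langle X,e(Z_T)\rangle=\mathbb E\langle a_T,e(Z_T)\rangle.$$
Applying claim 1 to $\langle F^\sharp,e\rangle$ and $|e|^2$ gives
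$$\|\bar F-\Pi F^\sharp\|\le2\|a_T-F^\sharp(Z_T)\|+1/\Lambda.$$
The moment bounds above and Chebyshev's inequality give $\|\hat F-\bar F\|\le1/\Lambda$ within the stated sample budget. Lemma 1 gives $\|\Pi F^\sharp-F\|\le C\Lambda^{-1/2}$.

There are $T/\Delta'$ regressions, each sample passes through at most that many steps, and each step costs $\mathcal K^{O(1)}$. The total cost is $\mathcal K^{O(M)}\operatorname{poly}(1/\delta)$. ∎

## D Proof of Lemma 3 and Theorem 2

**Proof of Lemma 3.** Expand in block $j$:
$$F(g_1,\dots,g_{j-1},g,\cdot)=U^0+U^1g+U^2(g),$$
where $U^2$ is orthogonal to affine functions of $g$. Gaussian integration by parts gives $U^1=\sqrt\Delta\,\mathbb E_gD_jF$. Whatever the law of $X$, its innovation is Brownian. Thus Jensen's inequality gives $\|U^1\|_q\le L_j\sqrt\Delta$.

Using $(s-\theta)_+^2\le\theta^{2-q}s^q$ with $\theta=2L_j\sqrt\Delta$, we get
$$\|U^1-\operatorname{clip}_jU^1\|_2\le2L_j\sqrt\Delta\,2^{-q/2}=2L_j\Delta\Lambda^{-2}.$$
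By (7), the error after step $j$ is the sum of the three terms
$$\hat U^0-U^0+(\operatorname{clip}_j\hat U^1-\operatorname{clip}_jU^1)g_j-U^2(g_j),$$
$$(\operatorname{clip}_jU^1-U^1)g_j,\qquad \Delta^{-1/2}\operatorname{clip}_j(\hat U^1)\int_{s_{j-1}}^{s_j}(a_t-\hat a_{j-1})\,dt.$$

Clipping is the Hilbert–Schmidt projection onto an operator-norm ball, so it is nonexpansive. The vector $g_j$ is independent of the past. By orthogonality, the first term has norm at most $\delta_{j-1}$. The second has norm at most $2L_j\Delta\Lambda^{-2}$. The third has norm at most $2L_j\int_{s_{j-1}}^{s_j}w_t\,dt$. ∎

**Proof of Theorem 2.** First let $\mu$ be normalized and compactly supported, and assume the event of Lemma 2. Then $\delta_0\le\eta$. Note that
$$\big\|\hat a_j-\mathbb E[F(g)\mid g_1,\dots,g_j]\big\|\le\delta_j.$$

(a) Let $X\sim\mu$ and $t\in[s_j,s_{j+1})$. Since $\|A_t\|_2\le C$, we have $\|a_t-a_{s_j}\|^2\le C\Delta$. Lemma 1 then gives $w_t\le\delta_j+C\Lambda^{-1/2}$. Lemma 3 and (4) yield $w_t\le C(LT)^2\eta$. By Theorem 1,
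$$\frac{\mathbb E_\mu\mathcal L-h(\mu)}d\le CT^{-1/4}+C(LT)^{17}\Lambda^{-1/2}.$$
This is at most $\varepsilon$ for our parameters, since $L$ is polynomial in $q$ and $\Lambda$ is exponential in $q$.

(b) Let $X\sim\nu$ and put $R^2=\int_0^Tw_t^2\,dt$. Adding independent noise does not decrease entropy, so (3) gives
$$dR^2\le2[\mathbb E_\nu\mathcal L-h(\nu)].$$
Lemma 3, Cauchy–Schwarz and (4) give $\delta_j\le C\eta+C\sqrt L\,R$ for every $j$.

Choose $t\in[T/2,T)$ with $w_t^2\le2R^2/T$, and let $t\in[s_j,s_{j+1})$. Comparison with the estimator $Y_t/t$ gives $\|X-a_t\|\le t^{-1/2}$. So $X$ is within $t^{-1/2}+w_t+\delta_j$ of $\mathbb E[F(g)\mid g_1,\dots,g_j]$.

The law of this conditional expectation does not depend on $\nu$. When $X\sim\mu$, Lemma 1 places it within $s_j^{-1/2}+C\Lambda^{-1/2}$ of $X$. Therefore
$$\mathsf W_2(\nu,\mu)/\sqrt d\le C\big(T^{-1/2}+\eta+\sqrt L\,R\big),$$
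which proves (b).

Lemma 2 gives the running time, because $N=d\operatorname{poly}(1/\varepsilon)$ and $M=2^{O(q^2)}$. The predictor has at most $d(N+1)^\Lambda$ coefficients. By (7) and (4),
$$|\hat a_j|\le\operatorname{poly}(1/\varepsilon)\Big(\sqrt d+\sum_i|Y_{s_i}-Y_{s_{i-1}}|\Big).$$
This proves the evaluation claims after Theorem 2. It also gives $|\mathcal L(x)|\le\operatorname{poly}(1/\varepsilon)(d+|x|^2)$.

For general $\mu$, first whiten using the empirical mean and covariance of $\operatorname{poly}(d/\delta)$ samples. Fourth-moment bounds show that, after a constant rescaling, $|\mathbb EX|\le1/2$ and $I/3\preceq\operatorname{Cov}X\preceq2I/3$ with the required probability. Transforming $\mathcal L$ back, with the logarithm of the Jacobian, preserves (a). It multiplies the bound in (b) by at most $3\|\Sigma\|_{\rm op}$.

Finally, condition the whitened measure on a ball, for the analysis only. As the radius grows, the conditioned measure is normalized and converges in total variation, entropy and $\mathsf W_2$. The algorithm uses a number of samples independent of this radius. With the quadratic bound on $\mathcal L$, the guarantees pass to the limit after adjusting $\varepsilon$ and $\delta$ by constant factors. ∎

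## E Proof of Theorem 3

Fix $k\ge2$ and let $d\to\infty$. Here $\gamma$ is the standard Gaussian measure on $\mathbb R^d$. Put $N_k=\binom dk$. For $\theta\in\{\pm1\}^{N_k}$, let
$$Q_\theta(u)=\sum_{|S|=k}\theta_S\prod_{i\in S}u_i.$$
Kellogg's inequality [26] bounds the gradient of a degree-$k$ form on the unit ball by $k$ times its supremum there. Apply Hoeffding's inequality on a $1/(2k)$-net. At least half of all $\theta$ then satisfy
$$\sup_{|u|\le1}|Q_\theta(u)|\le R_k:=6\sqrt{dk/k!}.$$
Among these, greedily choose a family $\Theta$ of size at least $\frac12e^{N_k/8}$ with pairwise Hamming distances at least $N_k/4$.

Let $\psi$ be a fixed smooth cutoff, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define
$$H_\theta(x)=\frac{c_0d}{k^2R_k}\,\psi\big(k(|x|^2/d-1)\big)\,Q_\theta(x/\sqrt d),\qquad\mu_\theta\propto e^{-H_\theta}\gamma.$$
For a small universal $c_0$, two applications of Kellogg's inequality give $\|\nabla^2H_\theta\|_{\rm op}\le1/10$. So $\mu_\theta$ is log-concave.

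The cutoff acts only on a set of exponentially small Gaussian measure. Put $g^2=c_0^2d/(36k^4)$, and let $f=H_{\theta'}-H_\theta$ for distinct members of $\Theta$. Orthogonality of monomials gives
$$\mathbb E_\gamma|\nabla H_\theta|^2=(1+o(1))g^2,\qquad\mathbb E_\gamma|\nabla f|^2\ge(1-o(1))g^2.$$

Let $\mu_s\propto e^{-H_\theta-sf}\gamma$ for $s\in[0,1]$. The log-Sobolev and Talagrand inequalities for $\mu_s$ give $\mathsf W_2(\gamma,\mu_s)\le(10/9+o(1))g$. Since $\nabla f$ is $1/5$-Lipschitz,
$$g^2/4\le\mathbb E_{\mu_s}|\nabla f|^2\le9g^2.$$
Let $\mathcal A$ be the Langevin generator of $\mu_s$. Bochner's identity gives $\mathbb E_{\mu_s}(\mathcal Af)^2\le d/25+10g^2\le d$. Integration by parts and Cauchy–Schwarz now yield $\operatorname{Var}_{\mu_s}f\ge g^4/(16d)$.

This variance is the second derivative in $s$ of the log-normalizer. Consequently
$$\int\sqrt{\mu_\theta\mu_{\theta'}}\le e^{-\alpha d},\qquad\alpha=ck^{-8}.$$

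Take any $\ell=\lceil e^{\alpha d/2}\rceil$ members of $\Theta$. From one sample, maximum likelihood identifies the member with error at most $\ell e^{-\alpha d}=o(1)$. By Fano's inequality, their average divergence to any fixed density exceeds $\alpha d/8$. So if $\varepsilon\le\alpha/8$, each output density is successful for fewer than $\ell$ members.

The Gaussian log-Sobolev inequality gives $\mathrm{KL}(\mu_\theta\|\gamma)\le d$. Fano's inequality for lists therefore bounds the average success probability from $n$ samples by
$$\frac{nd+\log2}{\log(|\Theta|/\ell)}.$$
Success probability $1/2$ forces $n\ge cN_k/d$. Take $k=\lfloor c\varepsilon^{-1/8}\rfloor$. ∎

## F Proof of Theorems 4 and 5

Since $\int e^{-\mathcal L}\le1$, we have $\mathbb E_\mu(\mathcal L+\log\mu)_-\le1$. Theorem 2(a) therefore gives
$$\mathbb E_\mu(\mathcal L+\log\mu)_+\le\varepsilon d+1.$$
Also, (1) and the inequality $\mathsf W_2(\nu,\mu)\le2\|\nu-\mu\|_{\dot H^{-1}(\mu)}$ of [27] give
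$$\mathsf W_2(\nu,\mu)^2\le C\|\Sigma\|_{\rm op}\,\chi^2(\nu\|\mu). \tag{15}$$

**Proof of Theorem 4.** Fix $y\ne y'$. Let $E=\{\mathcal L_{y'}\le\mathcal L_y+2\}$, and suppose $p=\mu_y(E)>0$. Let $\nu$ be $\mu_y$ conditioned on $E$. Then
$$\mathbb E_\nu\mathcal L_{y'}-h(\nu)\le2+\mathbb E_\nu(\mathcal L_y+\log\mu_y)+\log\frac1p\le\frac{\varepsilon d+4}p.$$
Apply Theorem 2(b) for class $y'$, and (15) for class $y$ with $\chi^2(\nu\|\mu_y)\le1/p$. The triangle inequality gives
$$\kappa^2d\le C\log^4(1/\varepsilon)\,(\varepsilon d+1)/p.$$
The event $f(X)=y'$ is contained in $E$. Summing over $y'$ proves the theorem. ∎

**Proof of Theorem 5.** Here $h=h(\mu)=\log\operatorname{vol}(\mathcal C)$, and $h\le\mathbb E_\mu\mathcal L\le h+\varepsilon d$. Average $\operatorname{poly}(d/(\varepsilon\delta))$ simulations of the loss at fresh samples. This gives $\hat h$ with $|\hat h-h|\le2\varepsilon d$, so $e^{\hat h/d}$ is the required estimate.

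Let
$$\mathcal S=\{\mathcal L\le\hat h+2\varepsilon d+(\varepsilon d+1)/\beta\}.$$
Markov's inequality for $(\mathcal L-h)_+$ gives $\mu(\mathcal S)\ge1-\beta$. Finally, $\int e^{-\mathcal L}\le1$ implies $\operatorname{vol}\{\mathcal L\le u\}\le e^u$ for every $u$, which gives the volume bound. ∎
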